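# Generalized Nash Equilibria With Nonconvex Coupling Constraints: A Dichotomy for Existence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which smooth coupling constraints can replace the convex ones in Rosen's existence theorem. We consider a $C^2$ constraint with a connected feasible region and a regular boundary, and we examine its Hessian only along directions in which each agent is separately tangent to the boundary. If this form is always positive definite, then every strictly feasible game with convex costs, compact convex local sets, and any number of such constraints has a generalized Nash equilibrium (GNE), whatever the topology of its feasible set. If the form is negative in one direction at one point, then affine copies of the constraint and linear constraints yield a strongly monotone game without even a local equilibrium, and deciding existence is NP-hard. The remaining semidefinite case can be perturbed into the second one. Hence, the first condition is necessary and sufficient for an existence guarantee that survives small perturbations. In contrast, no nonconvex constraint of this class guarantees an equilibrium with equal multipliers. Finally, we obtain a GNE for strictly feasible DC microgrid games of any topology, with two-sided voltage limits and exact power flow on the stable branch.**

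***Index Terms*—Generalized Nash equilibrium (GNE), multiagent systems, nonconvex generalized games, variational inequalities (VIs).**

## I. Introduction

Agents that share a physical network must respect common constraints, and these are seldom convex. Yet the basic existence theorem for games with shared constraints, due to Rosen [2], requires a convex feasible set. The earlier theorem of Debreu [3] requires every agent to have a feasible response to every choice of the others, which shared constraints often violate.

Scarabaggio et al. [1] approach nonconvex coupling by weakening the solution concept. They linearize the constraints to define the *local generalized Nash equilibrium* (LGNE), and they focus on its *variational* version (vLGNE), in which all agents have the same multipliers. Their work raises a question that precedes any algorithm: *which nonconvex constraints can be imposed on a game, in any number and arrangement, without losing equilibrium?*

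The available results are sufficient conditions. Pang and Scutari [4] obtain first-order equilibria for games with nonconvex objectives and side constraints. Fixed-point methods give stationary points under topological assumptions on the feasible set [1], [5], but such assumptions are not preserved when constraints are combined. The closest result is due to Jordan and Kamgarpour [6], who prove that a GNE exists for constraints that are convex in each agent's strategy. They assume that, at every feasible profile, *each* agent can strictly relax all active constraints on its own. This excludes, for instance, profiles at which an upper and a lower limit on increasing functions of scalar strategies are both active.

In this article, we answer the question for smooth constraints, up to a degenerate borderline case. Convexity restricts the curvature of a constraint on its whole tangent hyperplane. We show that equilibrium existence depends only on the curvature on a smaller space, the product of the agents' own tangent spaces. Positive curvature on this space implies a global property, which we call *P-convexity*. Any collection of P-convex constraints with a strictly feasible point admits a true, nonlocal GNE. Conversely, a single direction of negative curvature can be used to destroy all local equilibria and to make existence NP-hard. The freedom to use unequal multipliers is essential, since equal multipliers can be guaranteed only under convexity.

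Several ideas have antecedents. Restricting agents only in directions that lead away from a reference point is the principle of Drèze's quantity rationing [7]. Unequal multipliers are used in [2] and [8] to parametrize equilibria of convex games. Our definition is modeled on P-functions [9], and our local-to-global argument adapts the continuity method for lineally convex domains [10]. For scalar strategies, related sets appear as suns in the maximum norm [11] and as semi-monotone sets [12]. Classifying constraint types rather than instances follows Schaefer [13].

Section II sets up the problem, and Section III introduces P-convexity. Section IV states the dichotomy, Section V discusses computation, and Section VI treats DC microgrids. Section VII concludes. Appendix A constructs an auxiliary game, and Appendix B contains the remaining proofs.

*Basic notation:* We write $\nabla_i$ for the gradient in the $i$th block of variables, $a^+:=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector. The Euclidean projection onto a convex set $C$ is $\mathrm{proj}_C$. A *product set* is a Cartesian product of closed convex sets, one for each block. A point $x\in C$ solves $\mathrm{VI}(C,F)$ if $F(x)^\top(y-x)\ge0$ for all $y\in C$. A solution exists when $C$ is nonempty, compact, and convex and $F$ is continuous [14, Cor. 2.2.5].

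## II. Generalized Nash Equilibrium Problems

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})$. With $\Omega:=\prod_i\Omega_i$, the coupled feasible set is

$$\mathcal X:=\{x\in\Omega\mid g_m(x)\le0,\ m=1,\dots,M\}.$$

A profile $z\in\Omega$ is *strictly feasible* if $g_m(z)<0$ for all $m$.

*Assumption 1:* Each $\Omega_i$ is nonempty, compact, and convex. Each $f_i(\cdot,x_{-i})$ is convex and differentiable, and the pseudogradient $F:=\mathrm{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$ is continuous. Each $g_m$ is $C^1$ near $\Omega$. ■

All games below satisfy Assumption 1. A game is *strongly monotone* if $F$ is strongly monotone on $\Omega$.

*Definition 1 (GNE):* A profile $x\in\mathcal X$ is a GNE if each $x_i$ minimizes $f_i(\cdot,x_{-i})$ over $\{y_i\mid(y_i,x_{-i})\in\mathcal X\}$. It is a *local GNE* if each $x_i$ is a local minimizer. ■

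For the concepts of [1], we use the multiplier form given in [1, Ths. 1 and 2].

*Definition 2 (LGNE):* A profile $x\in\mathcal X$ is an LGNE if there are $\lambda_{im}\ge0$, with $\lambda_{im}g_m(x)=0$, such that for all $i$ and $y_i\in\Omega_i$,

$$\Big(\nabla_if_i(x)+\sum_m\lambda_{im}\nabla_ig_m(x)\Big)^{\!\top}(y_i-x_i)\ge0.\tag{1}$$

It is a vLGNE if the $\lambda_{im}$ can be chosen independent of $i$. ■

*Remark 1:* Strong monotonicity does not ensure existence. On the set $\{x\in[-2,2]^2\mid\|x\|\ge1\}$ of [1, Ex. 1], take $F(x)=(x_1-x_2/2,\ x_2+x_1/2)$. This mapping does not vanish on the set, it is nowhere radial on the circle, and $x_iF_i(x)>0$ whenever $|x_i|=2$. Hence, there is no vLGNE, and the existence claim of [1, Th. 4] needs further assumptions. We do not use that claim. ■

## III. P-Convex Constraints: Definition and Characterization

*Definition 3 (P-convexity):* A $C^1$ function $g$ is *P-convex* on a product set $\Omega$ if:

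1) every slice $\{y_i\in\Omega_i\mid g(y_i,x_{-i})\le0\}$, with $x\in\Omega$, is convex;
2) for all $x,y\in\Omega$ with $g(x)=0>g(y)$,

$$\max_i\ \nabla_ig(x)^\top(x_i-y_i)>0.\tag{2}$$

■

For a convex constraint, the *sum* of the terms in (2) is positive. P-convexity only asks that *some* agent relax the constraint by moving toward $y$.

Given a function $G(u_1,\dots,u_k)$ of $k$ vector arguments, a *copy* of $G$ is a function

$$x\mapsto G(A_1x_{i_1}+b_1,\dots,A_kx_{i_k}+b_k),$$

where the agents $i_1,\dots,i_k$ are distinct and the $A_j,b_j$ are arbitrary. Some arguments may also be fixed at constants.

*Lemma 1:* The following $C^1$ functions are P-convex:

1) convex functions;
2) functions $\Psi(\varphi_1(x_1),\dots,\varphi_N(x_N))$, where each $\varphi_i$ is convex and $C^1$, and $\Psi$ has positive partial derivatives on a box containing their ranges;
3) copies of a function that is P-convex on a product set containing the ranges of the affine maps. ■

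In case 2), $\Psi$ need not have any convexity property, and agents may be omitted. This case includes every constraint on scalar strategies whose partial derivatives have constant nonzero signs.

*Example 1:* On $[-1/3,1/3]^3$, the constraints $-\mathbf 1^\top x\le0$ and $\mathbf 1^\top x-\|x\|^2+1/20\le0$ are P-convex. Their feasible set misses the line $\mathbb R\mathbf 1$ and contains a circle of radius $0.3$ around it, so it is not simply connected. Where both constraints are active, the qualification of [6] fails. ■

We now give a local test. For a $C^2$ function $g$, define the *unilateral tangent space* and the *unilateral curvature* by

$$T_g(x):=\{d\mid\nabla_ig(x)^\top d_i=0\ \text{ for every }i\},$$

$$\kappa_g(x):=\inf\{d^\top\nabla^2g(x)\,d\mid d\in T_g(x),\ \|d\|=1\},$$

with $\inf\varnothing=+\infty$. For scalar strategies, $T_g(x)$ is spanned by the coordinates whose partial derivative vanishes at $x$.

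*Theorem 1:* Let $g$ be $C^2$ near a product set $\Omega$, and let $R:=\{x\in\Omega\mid g(x)\le0\}$ be path connected. Suppose that $\kappa_g(x)>0$ whenever $x\in\Omega$ and $g(x)=0$. Then $R\cap C$ is connected or empty for every compact product set $C\subseteq\Omega$, and $g$ is P-convex on $\Omega$. ■

## IV. Existence and Nonexistence

### A. Existence Under P-Convexity

*Theorem 2:* Let Assumption 1 hold, let every $g_m$ be P-convex on $\Omega$, and let $z$ be strictly feasible. Then there is a profile $x^*$ that is both a GNE and an LGNE, and that satisfies

$$f_i(x^*)\le f_i(z_i,x^*_{-i})\quad\text{for all }i.\tag{3}$$

■

Neither monotonicity nor any topological property of $\mathcal X$ is required. Inequality (3) provides a notion of fairness that does not rely on equal multipliers. An operator may announce any strictly feasible baseline $z$, and there is an equilibrium at which no agent would prefer its baseline, even if it could ignore the coupling constraints.

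*Remark 2:* If the agents must also remain in a closed convex set $\mathcal K\subseteq\Omega$ containing $z$, then a GNE still exists, although (3) is no longer claimed. This covers shared linear equations. ■

### B. The Dichotomy

*Definition 4 (Constraint type):* A *type* is a $C^2$ function $G$ on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$ such that $\{G\le0\}$ is path connected and $\nabla G\ne0$ on $\{G=0\}$. The type is:

- *positive* if $\kappa_G>0$ everywhere on $\{G=0\}$;
- *negative* if $\kappa_G<0$ at some point of $\{G=0\}$;
- *admissible* if a GNE exists in every strictly feasible game whose coupling constraints are convex functions or copies of $G$. ■

We write MFCQ for the Mangasarian–Fromovitz constraint qualification, as assumed in [1].

*Theorem 3 (Dichotomy):*

1) Every strictly feasible game whose coupling constraints are convex functions or copies of positive types, possibly different ones, has a GNE that is also an LGNE.
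2) For every negative type $G$, there is a game that has no local GNE and no LGNE, and whose coupling constraints are copies of $G$ and linear inequalities. This game is strictly feasible and strongly monotone, has polynomial costs and box local sets, and satisfies the MFCQ at every feasible point. ■

The theorem does not classify a type for which $\kappa_G\ge0$ with equality somewhere. Such types disappear once robustness is required. Call $G$ *robustly admissible* if, for every compact set $B$, all types that equal $G$ outside $B$ and are sufficiently $C^2$-close to $G$ are admissible.

*Corollary 1:* A type is robustly admissible if and only if it is positive. ■

For convex feasible sets, a variational equilibrium exists by [2]. The next result shows that this guarantee extends to no nonconvex type.

*Corollary 2:* Let $G$ be a type such that $\{G\le0\}$ is not convex. Then there is a strongly monotone game with no vLGNE whose nonempty feasible set satisfies the MFCQ and is defined by copies of $G$, linear inequalities, and linear equations. ■

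Here, a linear equation is given one common multiplier of arbitrary sign.

*Example 2:* For $k\ge2$ scalar arguments and $b\ge0$, consider the dispersion limit

$$G(u)=\|u\|^2-\tfrac bk(\mathbf 1^\top u)^2-1=:u^\top Bu-1.$$

Its feasible region is star-shaped, and it is convex exactly when $b\le1$. The Hessian is positive definite on a set of $j$ coordinates exactly when $bj<k$. At most $k-1$ partial derivatives vanish at a boundary point. For $b>1$, this number is attained exactly when $(B^{-1})_{11}=1-b/(k(b-1))>0$. Therefore, $G$ is positive for $b\le k/(k-1)$ and negative otherwise. Variational equilibria cease to be guaranteed at $b>1$, whereas GNEs cease to be guaranteed at $b>k/(k-1)$. ■

*Example 3:* The bilinear type $u_1^\top u_2-1$ on $\mathbb R^n\times\mathbb R^n$ is positive for $n=1$. It is negative for $n\ge2$, as seen at $u_1=u_2=e_1$ with $d=(e_2,-e_2)$. Thus, the agentwise qualification of [6] cannot be replaced by the ordinary MFCQ, even for constraints that are affine in each strategy. The collision-avoidance type $1-\|u_1-u_2\|^2$, with $n\ge2$, is also negative. ■

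## V. Equilibrium Computation

For positive types, a strictly feasible point certifies that a GNE exists. For negative types, the same information leaves an intractable problem.

*Theorem 4:* Fix a negative type $G$. It is NP-hard to decide whether a strongly monotone game has a GNE, or a local GNE, when its coupling constraints are copies of $G$ and linear inequalities. This holds even if a strictly feasible profile is supplied. ■

The reduction uses only two fixed affine substitutions in $G$, and all other data are rational.

In one useful case, a GNE can be computed by uniform rationing. Let the strategies be scalar, and let $\bar t$ be the longest side of the box $\Omega$. Let $F$ be $\mu$-strongly monotone and $\ell$-Lipschitz on $\Omega$. Given $z\in\mathcal X$, set $\Omega(t):=\{x\in\Omega\mid x\le z+t\mathbf 1\}$, and let $x(t)$ solve $\mathrm{VI}(\Omega(t),F)$. This point is the limit of the contraction

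$$x\mapsto\mathrm{proj}_{\Omega(t)}\big(x-(\mu/\ell^2)F(x)\big).\tag{4}$$

*Proposition 1:* In this setting, let there be one coupling constraint $g$, continuous (not necessarily smooth) and strictly increasing in every variable. If $g(x(\bar t))\le0$, then $x(\bar t)$ is a GNE. Otherwise, bisect $[0,\bar t]$ while maintaining $g(x(t^-))\le0<g(x(t^+))$. After $j$ steps, $x(t^-)$ is feasible and lies within $2\sqrt N(\ell/\mu)^2\,\bar t\,2^{-j}$ of a GNE. ■

## VI. Application: Noncooperative Power Flow in DC Microgrids

Consider a connected network with buses $0,\dots,N$, conductances $y_{ij}=y_{ji}\ge0$, and a fixed slack voltage $V_0>0$. Agent $i$ chooses a schedule of net injections $x_i=(p_i(1),\dots,p_i(H))\in\Omega_i$. The set $\Omega_i$ may include storage and ramping limits. Unlike in [1], voltages are not decision variables. In each period, they respond to the injections through

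$$V_i\sum_{j=0}^Ny_{ij}(V_i-V_j)=p_i,\qquad i=1,\dots,N.\tag{5}$$

The shared constraints are upper and lower limits, in every period, on each voltage and on the slack power $p_0=V_0\sum_jy_{0j}(V_0-V_j)$. Let $Y$ be the conductance Laplacian with the slack row and column removed.

*Assumption 2:* Near a box containing all injection vectors allowed by $\Omega$, (5) has a $C^1$ solution $V(p)>0$ along which $Y+\mathrm{diag}(p_i/V_i^2)$ is positive definite. ■

This is the usual stable high-voltage branch, studied in [15].

*Proposition 2:* Let Assumptions 1 and 2 hold, and let a schedule $z\in\Omega$ strictly satisfy the shared limits. Then the microgrid game has a GNE satisfying (3). ■

The network may be meshed, the limits may differ among buses, and the game need not be monotone or admit a potential. Limits on line currents are not covered.

## VII. Conclusion

Among smooth constraint types with connected regions and regular boundaries, positive unilateral curvature is exactly the condition for a robust guarantee of equilibrium. It replaces joint convexity in Rosen's theorem, at the price of unequal multipliers. Two questions remain: the classification of the semidefinite borderline types, and the design of convergent dynamics for general P-convex constraints.

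## Appendix A: A Game Without Local Equilibria

Throughout this appendix, $G$ is a negative type. We first extract from it an approximately quadratic constraint.

*Lemma 2:* There is a symmetric matrix $Q\in\mathbb R^{r\times r}$, with $Q\mathbf 1>0$ entrywise and $\mathbf 1^\top Q\mathbf 1=1$, and there are copies $G_\varepsilon(y,w)$ of $G$, with $y\in\mathbb R$ and $w\in\mathbb R^r$, such that

$$\varepsilon^{-2}G_\varepsilon(y,w)\to y-w^\top Qw\quad\text{as }\varepsilon\to0,$$

in $C^1$ on bounded sets. The entries of $w$ belong to distinct agents, and $y$ belongs to one of them or to a further agent. ■

*Proof:* Choose $u$ with $G(u)=0$ and $d\in T_G(u)$ with $d^\top\nabla^2G(u)d<0$. The symmetric matrix $Q^0_{jl}:=-\frac12d_j^\top\nabla^2_{jl}G(u)\,d_l$ satisfies $\mathbf 1^\top Q^0\mathbf 1>0$. Hence, it has an eigenvalue $\theta>0$, with an eigenvector $v$ normalized by $\theta\|v\|^2=1$. Let $Q:=(v_jQ^0_{jl}v_l)$, restricted to the support of $v$. Its row sums are $\theta v_j^2>0$, and they add up to one.

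Substitute $u_j+\varepsilon w_jv_jd_j$ in the $j$th argument of $G$. In one argument $j_0$ with $\nabla_{j_0}G(u)\ne0$, also add $\varepsilon^2ye$, where $\nabla_{j_0}G(u)^\top e=1$. The terms of order $\varepsilon$ vanish because $d\in T_G(u)$. Taylor expansion of $G$ and $\nabla G$ gives the claim. ■

Next, we arrange four disks so that a rotating pair of agents is never stopped. Let $J(s_1,s_2):=(-s_2,s_1)$ and

$$c^1=(2,-1),\quad c^2=(1,2),\quad c^3=(-2,1),\quad c^4=(-1,-2).$$

The rotation $J$ permutes these points. Define

$$\sigma_j:=\|s-c^j\|^2-\rho,\qquad v(s):=Js-s/40.$$

*Lemma 3:* Let $\rho\in[100,121]$ and $s\in[-20,20]^2$, with $\sigma_j\ge0$ for all $j$. Then there are a coordinate $a\in\{1,2\}$ and a sign $\nu\in\{-1,1\}$ such that $\nu v_a(s)>0$, $\nu s_a<20$, and

$$\nu(s_a-c^j_a)>0\quad\text{whenever }\sigma_j=0.$$

■

*Proof:* We have $\|s\|\ge10-\sqrt5>7$. If $\sigma_j=0$, then $\|s\|<14$ and $j$ maximizes $s^\top c^j$. The four rotations of $\{s_1\ge1,\ s_2>-1\}$ cover the complement of $(-1,1)^2$, and the statement is invariant under $J$. We may therefore assume $s_1\ge1$ and $s_2>-1$.

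If $s_2=20$, no $\sigma_j$ vanishes and $v_1<0$, so take $(a,\nu)=(1,-1)$.

Otherwise, take $(a,\nu)=(2,1)$, and note that $v_2=s_1-s_2/40>0$. If $s_2>2$, then $s_2>c_2^j$ for all $j$. If $s_2\le2$, then $s_1>6$, so $s^\top c^1$ exceeds both $s^\top c^2$ and $s^\top c^3$. Only $\sigma_1$ or $\sigma_4$ can then vanish, and $s_2>-1=c_2^1>c_2^4$. ■

We now define a game $\Gamma(\rho)$, depending on small parameters $\delta,\varepsilon,\omega>0$. Two agents choose $s_1,s_2\in[-20,20]$, with costs

$$s_1^2/80+s_1s_2\qquad\text{and}\qquad s_2^2/80-s_1s_2.$$

Their pseudogradient is $-v(s)$. For each $j\in\{1,\dots,4\}$ and $a\in\{1,2\}$, a new group of agents holds variables $(y^{ja},w^{ja})\in[-1000,1000]^{1+r}$, as in Lemma 2. Put

$$t^{ja}:=s_a-c^j_a,\qquad\tau^{ja}:=(t^{ja})^2-\sigma_j/3.$$

The holder of $y^{ja}$ pays $\frac\omega2(y^{ja}-\tau^{ja})^2$, and the holder of $w_l^{ja}$ pays $\frac\omega2(w_l^{ja}-t^{ja})^2$. An agent that holds both variables pays the sum. The coupling constraints are

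$$\varepsilon^{-2}G_\varepsilon(y^{ja},w^{ja})\le0,\tag{A}$$

$$y^{j1}+y^{j2}\ge\rho,\tag{B}$$

$$-\delta\le w_l^{ja}-t^{ja}\le\delta.\tag{C}$$

For small $\delta,\varepsilon$ and $\rho\in[-6,121]$, these constraints imply $|y^{ja}|<500$ and $|w^{ja}_l|<23$. Hence, the local bounds on $y$ and $w$ are never active.

We record two further properties. First, if every $\sigma_j\ge5$, then

$$y^{ja}=\tau^{ja},\qquad w^{ja}=t^{ja}\mathbf 1\tag{6}$$

strictly satisfies (A)–(C) for small $\varepsilon$. Indeed, $\tau^{ja}-(t^{ja})^2=-\sigma_j/3$ and $\tau^{j1}+\tau^{j2}=\rho+\sigma_j/3$.

Second, write $p=(y,w)$, and let $P(s)$ be the right-hand side of (6). Let $\Lambda$ be a Lipschitz constant of $P$ on the box. For differences between two profiles,

$$\Delta F^\top\Delta x\ge\Big(\frac1{40}-\frac{\omega\Lambda^2}2\Big)\|\Delta s\|^2+\frac\omega2\|\Delta p\|^2.\tag{7}$$

We fix a rational $\omega\le1/(40\Lambda^2)$, so that the game is strongly monotone.

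Call a scalar variable $\xi$ *free* at a feasible profile if there is a sign $\nu$ with two properties. The cost $f$ of its holder satisfies $\nu\,\partial_\xi f<0$. Every active inequality $g\le0$ in which $\xi$ appears, including the local bounds, satisfies $\nu\,\partial_\xi g<0$. A profile with a free variable is not a local GNE, since a small move of $\xi$ is feasible and profitable. The same move contradicts (1), so the profile is not an LGNE either.

*Lemma 4:* For all sufficiently small $\delta,\varepsilon$ and all $\rho\in[100,121]$, every feasible profile of $\Gamma(\rho)$ has a free variable and satisfies the MFCQ. ■

*Proof:* Consider any sequence of feasible profiles with $\delta,\varepsilon\to0$. Pass to a subsequence along which the active set is constant and $(s,y,w,\rho)$ converges. It suffices to prove both properties for all late terms of this subsequence.

In the limit, $w^{ja}=t^{ja}\mathbf 1$ and

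$$y^{ja}\le(t^{ja})^2,\qquad y^{j1}+y^{j2}\ge\rho,$$

with equality if the corresponding constraint is active along the sequence. In particular, $\sigma_j\ge0$. The derivatives of (A) tend to $1$ in $y^{ja}$ and to $-2t^{ja}(Q\mathbf 1)_l$ in $w_l^{ja}$.

*Case 1: some constraint (A), with indices $j,a$, is active, and $\sigma_j>0$ in the limit.* Then $y^{ja}=(t^{ja})^2>\tau^{ja}$ in the limit. If (B) is inactive for $j$, then $y^{ja}$ is free downward. If it is active, let $a'$ be the other coordinate. In the limit,

$$y^{ja'}=(t^{ja'})^2-\sigma_j<\tau^{ja'}<(t^{ja'})^2.$$

Thus, (A) is inactive for $j,a'$, and $y^{ja'}$ is free upward.

*Case 2: (A) is active only for indices $j$ with $\sigma_j=0$ in the limit.* Apply Lemma 3 at the limit to obtain $(a,\nu)$. The variable $s_a$ is free in direction $\nu$, unless $w_l^{ja}=t^{ja}-\nu\delta$ along the sequence for some $j,l$. In that event, moving $w_l^{ja}$ in direction $\nu$ lowers its holder's cost and relaxes its active constraint (C). If (A) is active for $j,a$, then $\sigma_j=0$, and so $\nu t^{ja}>0$. The move then strictly relaxes (A), because $(Q\mathbf 1)_l>0$. Hence, $w_l^{ja}$ is free.

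*MFCQ.* We denote a direction and its directional derivatives by dots. At the limit point, set $\dot s=\eta s$ if $\|s\|<15$, and $\dot s=-\eta s$ otherwise, with $\eta>0$ small. In the first case, $\dot\sigma_j>0$ because $\|s\|>7$. In the second, $\sigma_j>0$. In both cases, $\sigma_j+\dot\sigma_j>0$ and any active bound on $s$ is strictly relaxed.

Set $\dot y^{ja}=\tau^{ja}-y^{ja}+\dot\tau^{ja}$ at the limit point and, along the sequence, set

$$\dot w_l^{ja}=\dot s_a-\eta'\,(w_l^{ja}-t^{ja})/\delta,\qquad\eta'>0.$$

Every active constraint (C) is strictly relaxed. The derivative of an active constraint (A) equals $-(\sigma_j+\dot\sigma_j)/3+O(\eta')+o(1)$. If (B) is active, then $\dot y^{j1}+\dot y^{j2}=(\sigma_j+\dot\sigma_j)/3>0$. For small $\eta'$ and late terms, the direction therefore strictly relaxes all active constraints. ■

## Appendix B: Proofs

*Proof of Lemma 1:* For 1), the slices are convex, and the terms in (2) have a sum of at least $g(x)-g(y)>0$.

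For 2), each slice is empty, all of $\Omega_i$, or a sublevel set of $\varphi_i$. If $g(x)>g(y)$, then $\varphi_i(x_i)>\varphi_i(y_i)$ for some $i$. Convexity gives $\nabla\varphi_i(x_i)^\top(x_i-y_i)>0$, and the chain rule gives (2).

For 3), the slices are affine preimages of convex sets. Since the agents are distinct, each nonzero term in (2) for $G$ equals a term in (2) for the copy. ■

*Proof of Theorem 1:* We proceed in three steps.

*Step 1: stationary boundary points are isolated.* Let $C\subseteq\Omega$ be a product set, and let $u\in C$ satisfy $g(u)=0$ and

$$\nabla_ig(u)^\top(w_i-u_i)\ge0\quad\text{for all }i\text{ and all }w\in C.\tag{8}$$

We claim that $u$ is isolated in $R\cap C$. Otherwise, there are points $u+d^n\in R\cap C$ with $0\ne d^n\to0$, and

$$0\le\sum_i\nabla_ig(u)^\top d_i^n\le-\tfrac12(d^n)^\top\nabla^2g(u)\,d^n+o(\|d^n\|^2).$$

Each term of the sum is nonnegative, and hence is $O(\|d^n\|^2)$. A limit point $d$ of $d^n/\|d^n\|$ therefore belongs to $T_g(u)$ and satisfies $d^\top\nabla^2g(u)d\le0$. This contradicts $\kappa_g(u)>0$.

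*Step 2: sections are connected.* Let $C\subseteq\Omega$ be a compact product set, and let $p\ne q$ belong to $R\cap C$. Choose a compact product set $C_1\subseteq\Omega$ containing $C$ and a path in $R$ from $p$ to $q$. The product sets $C_t:=(1-t)C+tC_1$, for $t\in[0,1]$, increase with $t$ and are continuous in the Hausdorff distance.

Let $t^*$ be the infimum of those $t$ for which $p$ and $q$ lie in one component of $R\cap C_t$. A decreasing intersection of compact connected sets is connected. Hence, some compact connected set $L\subseteq R\cap C_{t^*}$ contains $p$ and $q$. We show that $t^*=0$.

Suppose that $t^*>0$, and define the continuous map

$$v(u):=\mathrm{proj}_{C_{t^*}}(u-\nabla g(u)).$$

Since $C_{t^*}$ is a product, $v(u)=u$ is equivalent to (8) for $C_{t^*}$. No point of $L$ is isolated. By Step 1, every $u\in L$ with $g(u)=0$ thus satisfies

$$\nabla g(u)^\top(v(u)-u)\le-\|v(u)-u\|^2<0.$$

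Put $\psi_\eta(u):=u+\eta(v(u)-u)\in C_{t^*}$. By compactness, there is $\eta_0\in(0,1/2]$ such that $g(\psi_\eta(u))<0$ for all $u\in L$ and $\eta\in(0,\eta_0]$.

For $t\in[t^*/2,t^*)$ close to $t^*$, the connected set $\mathrm{proj}_{C_t}(\psi_{\eta_0}(L))$ therefore lies in $R\cap C_t$. The segment from $p$ to $\psi_{\eta_0}(p)$ lies in $R$. It also lies in $C_t$, since

$$(1-\eta)C+\eta C_{t^*}=C_{\eta t^*}\subseteq C_t\quad\text{for }\eta\le1/2.$$

In particular, the projection fixes $\psi_{\eta_0}(p)$. The same holds for $q$. Thus, $p$ and $q$ lie in one component of $R\cap C_t$, a contradiction.

*Step 3: P-convexity.* Apply Step 2 to a segment in one block, with the other blocks fixed. This shows that the slices are convex. If (2) failed for some $x,y$, then $x$ would satisfy (8) for the product of segments $C=\prod_i[x_i,y_i]$. It would then be isolated in the connected set $R\cap C$, which also contains $y\ne x$. This is impossible. ■

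*Proof of Theorem 2 and Remark 2:* Define the continuous weights and fields

$$a_{im}(x):=\big(\nabla_ig_m(x)^\top(x_i-z_i)\big)^+,$$

$$D_m(x):=\mathrm{col}\big(a_{im}(x)\nabla_ig_m(x)\big)_{i=1}^N+g_m(x)^+(x-z).$$

Then

$$D_m(x)^\top(x-z)=\sum_ia_{im}(x)^2+g_m(x)^+\|x-z\|^2.$$

This quantity is positive where $g_m=0$, by (2), and where $g_m>0$, because $x\ne z$ there. By compactness, it is at least some $c>0$ on $\{x\in\Omega\mid g_m(x)\ge0\}$, for every $m$.

For $\gamma>0$, let $x^\gamma$ solve $\mathrm{VI}(\Omega,\ F+\gamma\sum_mg_m^+D_m)$. Testing with $z$ gives

$$c\sum_m\gamma\,g_m(x^\gamma)^+\le F(x^\gamma)^\top(z-x^\gamma)\le\mathrm{diam}(\Omega)\max_\Omega\|F\|.$$

Along a sequence $\gamma\to\infty$, we thus have $x^\gamma\to x^*\in\mathcal X$ and $\gamma g_m(x^\gamma)^+\to t_m\ge0$. Moreover, $t_m=0$ whenever $g_m(x^*)<0$. Passing to the limit in the VI and varying one block at a time gives (1), with

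$$\lambda_{im}=t_m\,a_{im}(x^*).$$

Hence, $x^*$ is an LGNE.

Now let $(y_i,x^*_{-i})\in\mathcal X$. Since the slices are convex, $\nabla_ig_m(x^*)^\top(y_i-x_i^*)\le0$ for each active $m$. By (1), $\nabla_if_i(x^*)^\top(y_i-x_i^*)\ge0$. Convexity of $f_i(\cdot,x^*_{-i})$ shows that $x^*$ is a GNE.

Taking $y_i=z_i$ in (1) gives

$$\nabla_if_i(x^*)^\top(z_i-x_i^*)\ge\sum_mt_m\,a_{im}(x^*)^2\ge0,$$

which implies (3).

For Remark 2, solve the VIs over $\mathcal K$. Then (1) holds for every $y_i$ with $(y_i,x^*_{-i})\in\mathcal K$, and this suffices for the GNE property. ■

*Proof of Theorem 3:* A positive type is P-convex on its whole domain by Theorem 1. Statement 1) follows from Lemma 1 and Theorem 2.

For 2), take $\Gamma(100)$ with $\delta,\varepsilon$ small. It is strongly monotone by (7), and (6) with $s=(15,0)$ is strictly feasible. Lemma 4 gives the remaining properties. ■

*Proof of Corollary 1:* Let $G$ be positive. Suppose that nonpositive types $G_n$ agree with $G$ outside a compact set $B$ and converge to $G$ in $C^2$. Then there are $u^n\in B$ with $G_n(u^n)=0$ and unit vectors $d^n\in T_{G_n}(u^n)$ with $(d^n)^\top\nabla^2G_n(u^n)d^n\le0$. A limit point of $(u^n,d^n)$ contradicts the positivity of $G$. Thus, all sufficiently close types are positive, and hence admissible.

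Conversely, let $G(u)=0$ and $\kappa_G(u)\le0$. Take a smooth compactly supported function $\chi$ that equals one near $u$, and set $G^\eta:=G-\eta\chi\,\|\cdot-u\|^2$. For all small $\eta\ge0$, zero is a regular value of $G^\eta$, and these functions agree outside a compact set. Their sublevel sets are therefore diffeomorphic, so each $G^\eta$ is a type. Its value and gradient at $u$ are those of $G$, and its Hessian there is $\nabla^2G(u)-2\eta I$. Hence, $G^\eta$ is negative for $\eta>0$, and it is not admissible by Theorem 3. ■

*Proof of Corollary 2:* Regard all arguments of $G$ as one block. If the Hessian were positive semidefinite on every tangent hyperplane, then $\{G\le0\}$ would be locally convex. A closed, connected, locally convex subset of Euclidean space is convex, by the Tietze–Nakajima theorem [16]. Thus, $G$ is negative as a one-block type.

Build $\Gamma(100)$ from this type. Each pair $(y^{ja},w^{ja})$ then belongs to one agent. Replace this agent by $k$ agents, each holding a duplicate of the pair and paying $1/k$ of the original cost, evaluated at its own duplicate. Let the $l$th duplicate supply the $l$th argument of $G$. Write (B) and (C) for the first duplicate, and impose equality of the duplicates.

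The nonlinear constraints are now copies of the original $k$-block type. The estimate behind (7) still gives strong monotonicity. The equations can be chosen linearly independent, and duplicating the direction of Lemma 4 gives the MFCQ.

At a vLGNE, sum the stationarity conditions over each group of duplicates. The common multipliers of the equations cancel. We obtain (1) for $\Gamma(100)$, which contradicts Lemma 4. ■

*Proof of Theorem 4:* We reduce from 3-SAT. Given a formula with variables $1,\dots,n$, introduce scalar agents with strategies $\beta_0,\dots,\beta_n\in[-1,1]$. For each $h\in\{0,\dots,n\}$, introduce $r$ further scalar agents, holding the entries of $w^h\in[-2,2]^r$. Each of these auxiliary agents pays half the square of its strategy. Impose

$$\varepsilon^{-2}G_\varepsilon(9/10,w^h)\le0,\qquad|w_l^h-\beta_h|\le\delta.\tag{9}$$

For small $\delta,\varepsilon$, independent of the formula, (9) forces $|\beta_h|>0.9$. It holds strictly when $\beta_h=\pm0.99$ and $w^h=\beta_h\mathbf 1$.

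Represent the literals of variable $h$ by $\pm\beta_h$. For each clause, require that

$$\text{the sum of its three literals be at least }\beta_0-3.\tag{10}$$

If $\beta_0<-0.9$, then (10) is strictly satisfied. If $\beta_0>0.9$, its right-hand side lies in $(-2.1,-2]$. Three false literals have a sum below $-2.7$, whereas a sum with one true literal exceeds $-1.1$. In this case, (10) holds exactly when the signs of the $\beta_h$ satisfy the clause.

Finally, add the agents and constraints of $\Gamma(\rho)$, with

$$\rho=60(0.9-\beta_0).$$

Constraint (B) remains linear. Estimate (7) applies with $s$ replaced by $(s,\beta,w^0,\dots,w^n)$, so the game is strongly monotone for a fixed small $\omega$. A strictly feasible profile is given by $\beta_0=-0.99$, $\beta_h=0.99$ for $h\ge1$, $w^h=\beta_h\mathbf 1$, $s=(15,0)$, and (6). The construction has polynomial size.

If the formula is unsatisfiable, every feasible profile has $\beta_0<-0.9$, and hence $\rho\in[108,114]$. The variables of $\Gamma(\rho)$ appear in neither (9) nor (10). By Lemma 4, one of them is free, so there is no local GNE.

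If the formula is satisfiable, the set of auxiliary strategies satisfying (9), (10), and $\beta_0\ge0$ is nonempty and compact. Choose a minimizer of the total auxiliary cost on this set. Every feasible unilateral deviation of an auxiliary agent stays in the set, because (9) lets $\beta_0$ change by at most $2\delta$. Since the auxiliary costs are separable, no such deviation is profitable.

At this minimizer, $\rho\in[-6,0)$. Set $s=0$, so that every $\sigma_j\ge5$, and use (6). The resulting profile is feasible, and every agent of $\Gamma(\rho)$ is at its unconstrained optimum. It is therefore a GNE. ■

*Proof of Proposition 1:* The map (4) has contraction factor $\sqrt{1-\mu^2/\ell^2}\le1-\mu^2/(2\ell^2)$. The projections of a point onto $\Omega(t)$ and $\Omega(t')$ differ by at most $\sqrt N|t-t'|$. Hence,

$$\|x(t)-x(t')\|\le2\sqrt N(\ell/\mu)^2|t-t'|.$$

Since $\Omega(\bar t)=\Omega$, the first claim is immediate. Otherwise, $x(0)\le z$ gives $g(x(0))\le0$, and the bisection converges to some $t^*$ with $g(x(t^*))=0$. As $g$ is strictly increasing, a feasible unilateral deviation from $x(t^*)$ cannot increase a strategy. It therefore stays in $\Omega(t^*)$, where it is not profitable. Thus, $x(t^*)$ is a GNE, and the Lipschitz bound gives the rate. ■

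*Proof of Proposition 2:* Divide (5) by $V_i$ and differentiate to obtain

$$\frac{\partial V}{\partial p}=\big(Y+\mathrm{diag}(p_i/V_i^2)\big)^{-1}\mathrm{diag}(1/V_i).$$

The matrix being inverted is positive definite, with nonpositive off-diagonal entries. Its irreducible blocks correspond to the components of the network without the slack bus. The inverse of each such block is entrywise positive [17, Ch. 6].

Hence, $V_j$ has positive derivatives with respect to the injections in its own component and does not depend on the others. Every component is adjacent to the slack bus, so $p_0$ has negative derivatives with respect to all injections. Each shared limit therefore has the form in case 2) of Lemma 1, with $\varphi_i(x_i)=\pm p_i(h)$ for the agents involved. Theorem 2 applies. ■
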